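# Synchronization of Diverse Agents via Message Exchange: A Sharp Trade-off for Balls of Residues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much diversity one linear time-invariant protocol can tolerate when it must synchronize heterogeneous agents over an unknown directed graph using relative information only. The agents have $m$ inputs, $m$ outputs and common semisimple persistent modes. Their residues at each mode range over a ball of nonsingular matrices, and their stable parts are uniformly bounded. The graph has a spanning tree, bounded indegrees and essential phases at most $\theta<\pi/2$. Each agent may send $r$ scalar messages along the graph. We associate an entropy $\sum_l\operatorname{artanh}\rho_l$ with a ball of relative radii $\rho_l$. A protocol exists if every entropy is below $(m+r)\log\cot(\theta/2)$. None exists, whatever its order, if the entropy at some nonzero frequency exceeds this number. The same threshold governs consensus of integrators with dynamic relative variation. The design is explicit. It shows that any finite collection of agents satisfying the known phase condition for undirected graphs can be synchronized over all the directed graphs above with finitely many messages.

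## 1 Introduction

A synchronization protocol for a large network is easiest to deploy when every agent runs the same controller and that controller does not depend on the graph. Such a protocol cannot compensate the agents one by one. It is therefore natural to ask how different the agents may be.

Wang, Chen and Qiu [1] approached this question through matrix phases. They measure the directedness of a graph by the essential phase $\theta$ of its Laplacian [4]. A uniform controller exists if, at each persistent mode, one matrix aligns the residues of all the agents within a phase sector of half-angle $\alpha$, where

$$\alpha+\theta<\pi/2. \tag{1}$$

Mao, Wang, Chen and Qiu [2] developed this into a sufficient trade-off between diversity and interaction quality. Phase conditions for asymmetric edge weights appear in [5]. When (1) fails, the proposed remedy is to use several types of controllers [2,3]. This leaves open whether (1) is a limitation of the problem or of the method, and whether it can be overcome with a uniform protocol.

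A separate line of work lets neighbouring controllers exchange internal signals. This is established for identical agents [6], and for heterogeneous agents that have individual compensators and local measurements [7,8]. For identical agents on undirected graphs, there are also quantitative links between the Laplacian spectrum and the tolerable uncertainty [9] or instability [10]. We know of no earlier result that determines how much diversity one additional exchanged signal buys.

We determine this exchange rate when the residues range over matrix balls. A ball $\mathcal M$ of nonsingular $m\times m$ matrices has relative radii $\rho_1,\dots,\rho_m\in(0,1)$, defined in Section 3. Put

$$h(\mathcal M)=\sum_{l=1}^m\operatorname{artanh}\rho_l,\qquad c(\theta)=\operatorname{artanh}(\cos\theta)=\log\cot\frac\theta2 .$$

We call these the *entropy* of the ball and the *capacity* of one signal, by analogy with networked stabilization [11]. Consider all graphs with a spanning tree, indegrees at most one and essential phases at most $\theta$. Our main result, Theorem 3, gives a uniform protocol with $r$ scalar messages for all these graphs if

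$$h(\mathcal M)<(m+r)\,c(\theta) \tag{2}$$

at every mode. If the reverse strict inequality holds at a nonzero frequency, no uniform linear time-invariant (LTI) protocol with $r$ messages exists.

There are three main consequences.

- **Without messages**, (2) gives the exact threshold for balls at oscillatory modes. Condition (1) is sharp for balls with equal radii and conservative for the others.
- **With enough messages**, the sum in (1) separates into $\alpha<\pi/2$ and $\theta<\pi/2$, for any finite collection of agents. For single-input single-output agents, the condition $\alpha<\pi/2$ is also necessary.
- **For all graphs with at most $n$ nodes**, the capacity is $\operatorname{artanh}\sin(\pi/n)$. If there is an oscillatory mode, the number of messages needed for given balls grows linearly in $n$.

We do not decide the case of equality in (2). At zero frequency the residues are real and (2) is only sufficient. It becomes the exact threshold there too if the variation among the agents may be dynamic (Theorem 4).

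The design divides the entropy equally among $m+r$ time scales, using the geometric mean decomposition [12]. The converse combines a Newton polygon argument with a determinant inequality for rational matrices that are accretive on a sector wider than a half plane. Determinant inequalities for constant sectorial matrices are studied in [17].

Section 2 sets up the problem and Section 3 describes the classes of graphs and agents. Sections 4 and 5 treat analysis and design. Section 6 works out an example, and Section 7 lists what remains open.

*Notation and graph basics.* We write $A'$, $A^*$ and $\bar A$ for the transpose, conjugate transpose and conjugate, and $\operatorname{Re}A=(A+A^*)/2$. The norm $\|A\|$ is the spectral norm. A matrix is strictly accretive if $\operatorname{Re}A>0$. Such a matrix is nonsingular, and its inverse, principal submatrices and Schur complements are strictly accretive. Let $\mathbb S(\alpha)=\{z:|\arg z|\le\alpha\}\cup\{0\}$.

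A graph has weights $a_{ij}\ge0$. Its Laplacian $L$ has off-diagonal entries $-a_{ij}$ and zero row sums, so its diagonal entries are the indegrees. If the graph has a spanning tree, the nodes can be ordered so that $L$ is block lower triangular, with one diagonal block $L_{\kappa\kappa}$ for each strongly connected component. The block $L_{11}$ is a Laplacian with a simple zero eigenvalue and a positive left null vector. The other diagonal blocks are nonsingular.

## 2 Problem Formulation

We use the agent model of [1]. Fix $0=\omega_0<\omega_1<\dots<\omega_q$ and let $j\Omega=\{0,\pm j\omega_1,\dots,\pm j\omega_q\}$. Agent $i$ is a real, stabilizable and detectable system

$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad u_i,y_i\in\mathbb R^m .$$

Each point of $j\Omega$ is a semisimple eigenvalue of $A_i$ of multiplicity $m$, and all other eigenvalues have negative real parts. The transfer matrix is

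$$P_i(s)=\frac{M_{0i}}s+\sum_{k=1}^q\Big(\frac{M_{ki}}{s-j\omega_k}+\frac{\bar M_{ki}}{s+j\omega_k}\Big)+\Delta_i(s), \tag{3}$$

with nonsingular residues $M_{ki}$ and a stable part $\Delta_i$.

Each agent may broadcast a message $\eta_i(t)\in\mathbb R^r$. Throughout, $d=m+r$. A *uniform protocol with $r$ messages* has the form

$$\begin{bmatrix}u_i\\ \eta_i\end{bmatrix}=C(s)\sum_j a_{ij}\begin{bmatrix}y_j-y_i\\ \eta_j-\eta_i\end{bmatrix}, \tag{4}$$

where $C$ is a finite-dimensional real LTI system with a proper $d\times d$ transfer matrix, the same for all agents. Its order is unrestricted and it need not be stable. For $r=0$ and stable $C$, this is the uniform protocol of [1].

The network *achieves synchronization* if it is well posed and, for all initial states, the outputs are bounded and $y_i(t)-y_j(t)\to0$ for all $i,j$.

The analysis problem is to find sufficient conditions and necessary conditions for a given protocol to synchronize a whole class of networks. The synthesis problem is to decide whether such a protocol exists and to construct one.

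## 3 Essential Phases and Balls of Residues

### 3.1 Graphs of bounded essential phase

The essential phase $\phi_{\rm ess}(L_{\kappa\kappa})$ is the infimum of those $\alpha$ for which some positive diagonal $D$ satisfies $x^*D^{-1}L_{\kappa\kappa}Dx\in\mathbb S(\alpha)$ for all $x$ [1,4].

For $0<\theta<\pi/2$, let $\mathcal G(\theta)$ be the set of graphs, of any size, that have a spanning tree, indegrees at most one, and $\phi_{\rm ess}(L_{\kappa\kappa})\le\theta$ for all $\kappa$. Any other bound on the indegrees can be absorbed into $C$.

**Lemma 1.** *Let $n\ge3$.*

*(a) If a graph lies in $\mathcal G(\theta)$ and $\theta<\theta'<\pi/2$, then each $L_{\kappa\kappa}$ is diagonally similar to a matrix $N$ with $\|N\|\le3$ and $x^*Nx\in\mathbb S(\theta')$ for all $x$.*

*(b) Every graph with at most $n$ nodes, a spanning tree and indegrees at most one lies in $\mathcal G(\pi/2-\pi/n)$.*

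*(c) If $\theta\le\pi/2-\pi/n$, then every sufficiently small nonzero $\lambda\in\mathbb S(\theta)$ is a Laplacian eigenvalue of an $n$-node graph in $\mathcal G(\theta)$.*

*Proof.* (a) Take $N$ from the definition of the essential phase. The matrix $A=I-N$ is entrywise nonnegative, so $|x^*Ax|\le|x|'A|x|\le\|x\|^2$. Its numerical radius is at most one, which gives $\|A\|\le2$.

(b) The block $L_{\kappa\kappa}$ is the Laplacian $\tilde L$ of a strongly connected graph plus a nonnegative diagonal matrix. Let $V$ be the diagonal matrix formed from a positive left null vector of $\tilde L$. Then $V\tilde L$ is the Laplacian of a balanced graph, hence a nonnegative combination of Laplacians of directed cycles. Each of these is normal, with spectrum in $\mathbb S(\pi/2-\pi/n)$. Now take $D=V^{-1/2}$.

(c) Let $J$ be the cyclic shift and put $L_t=I-tJ-(1-t)\mathbf 1\mathbf 1'/n$ for $t\in[0,1]$. This is a normal Laplacian of a strongly connected graph with indegrees at most one. Its nonzero eigenvalues $1-te^{2\pi jl/n}$, $1\le l<n$, are bounded away from zero uniformly in $t$. Their largest argument moves continuously from $0$ to $\pi/2-\pi/n$. Choose $t$ so that it equals $|\arg\lambda|$, and scale $L_t$ down. ∎

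### 3.2 Balls of residues and their entropy

A *ball* is a set

$$\mathcal M=\{M^\circ+XEY:\ E\in\mathbb C^{m\times m},\ \|E\|\le1\},$$

where $M^\circ,X,Y$ are nonsingular and $\|Y(M^\circ)^{-1}X\|<1$. The last condition says exactly that $\mathcal M$ contains no singular matrix. The *relative radii* $\rho_1\ge\dots\ge\rho_m$ are the singular values of $Y(M^\circ)^{-1}X$. For example, the ball $\|M-I\|\le\rho$ has entropy $m\operatorname{artanh}\rho$.

Unitary factors can be absorbed into $X$ and $Y$ without changing the ball, and they can be chosen real for real data. We therefore always assume

$$M^\circ=XR^{-1}Y,\qquad R=\operatorname{diag}\{\rho_1,\dots,\rho_m\}. \tag{5}$$

Fix balls $\mathcal M_0,\dots,\mathcal M_q$, the first with real data, and a number $\delta\ge0$. Let $\mathcal P$ be the set of agents (3) with $M_{ki}\in\mathcal M_k$ for all $k$ and $\|\Delta_i\|_\infty\le\delta$.

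We use two standard results, both for complex matrices.

**Lemma 2.** *(a) (Quadratic stability [13,14].) If $A+BEC$ is Hurwitz for every complex $E$ with $\|E\|\le1$, then one $\Pi>0$ satisfies $\operatorname{Re}\big(\Pi(A+BEC)\big)<0$ for all such $E$.*

*(b) (Strict positive real lemma [15,16].) If $A$ is Hurwitz and $\operatorname{Re}\big(D+C(j\omega I-A)^{-1}B\big)>0$ for all $\omega\in\mathbb R\cup\{\infty\}$, then some $\Pi>0$ satisfies*

$$\operatorname{Re}\left(\begin{bmatrix}\Pi&0\\0&I\end{bmatrix}\begin{bmatrix}-A&-B\\C&D\end{bmatrix}\right)>0 .$$

## 4 Analysis for Synchronization

### 4.1 A sufficient condition

Define the internal model

$$p(s)=\frac1s+\sum_{k=1}^q\frac{2s}{s^2+\omega_k^2},$$

whose residues all equal one. We consider protocols

$$C(s)=\epsilon\operatorname{diag}\{I_m,\ p(s)I_r\}\,K(s),\qquad K\in\mathcal{RH}_\infty^{d\times d}, \tag{6}$$

implemented as the series connection of minimal realizations of the two factors. In effect, each agent is enlarged by $r$ virtual channels that carry no diversity.

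**Theorem 1.** *Suppose that for $k=0,\dots,q$ and every $M\in\mathcal M_k$, each eigenvalue $z$ of $\operatorname{diag}\{M,I_r\}K(j\omega_k)$ satisfies*

$$z\ne0,\qquad|\arg z|<\pi/2-\theta. \tag{7}$$

*Then there is $\epsilon^*>0$ such that, for $0<\epsilon<\epsilon^*$, protocol (6) synchronizes every network of agents from $\mathcal P$ over every graph in $\mathcal G(\theta)$. All states remain bounded.*

*Proof.* Let $\mathcal Z_k=\{\operatorname{diag}\{M,I_r\}K(j\omega_k):M\in\mathcal M_k\}$. By compactness, (7) still holds for some $\theta'\in(\theta,\pi/2)$. For $|\psi|\le\theta'$, the family $-e^{j\psi}\mathcal Z_k$ satisfies the hypothesis of Lemma 2(a). Compactness of $[-\theta',\theta']$ then gives $\beta>0$ with the following property. For each $k$ and each $|\psi|\le\theta'$, there is $\Pi>0$ such that

$$\operatorname{Re}(e^{j\psi}\Pi Z)>0\quad\text{whenever }\operatorname{dist}(Z,\mathcal Z_k)\le\beta. \tag{8}$$

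Put $G_i=\operatorname{diag}\{P_i,pI_r\}K$. At the mode $j\omega_k$, put $Z_i(\sigma)=\sigma G_i(j\omega_k+\sigma)$. This function is analytic at zero, and $Z_i(0)\in\mathcal Z_k$. Since the residues and stable parts are uniformly bounded, there are $w,b>0$, independent of the agent, such that:

- $\operatorname{dist}(Z_i(\sigma),\mathcal Z_k)\le\beta$ when $\operatorname{Re}\sigma\ge0$ and $|\sigma|\le w$;
- $\|G_i(s)\|\le b$ when $\operatorname{Re}s\ge0$ and $\operatorname{dist}(s,j\Omega)\ge w$.

Take $\epsilon^*=1/(3b)$. For a network of $n$ agents, the closed-loop characteristic polynomial is

$$\chi_0(s)\prod_\kappa\det\big(I+\epsilon\boldsymbol G_\kappa(s)(L_{\kappa\kappa}\otimes I_d)\big). \tag{9}$$

Here $\boldsymbol G_\kappa$ is the block diagonal matrix of the $G_i$ in component $\kappa$, and we define $\boldsymbol Z_\kappa$ likewise. The open-loop polynomial $\chi_0$ has a zero of order $nd$ at each point of $j\Omega$ and no other zero in the closed right half plane.

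*Step 1: (9) has no zero in the closed right half plane outside $j\Omega$.* We may replace $L_{\kappa\kappa}$ by the matrix $N$ of Lemma 1(a), because the diagonal scaling commutes with $\boldsymbol G_\kappa$. At distance at least $w$ from $j\Omega$, the determinant is nonzero since $3b\epsilon<1$.

By conjugate symmetry, it remains to consider $s=j\omega_k+\sigma$ with $0<|\sigma|\le w$ and $\operatorname{Re}\sigma\ge0$. A zero there gives $x\ne0$ with

$$\sigma x+\epsilon\boldsymbol Z_\kappa(\sigma)z=0,\qquad z=(N\otimes I_d)x\ne0 .$$

Choose $\psi=-(2\theta'/\pi)\arg\sigma$. Then $|\psi|\le\theta'$ and $e^{j\psi}\sigma\in\mathbb S(\pi/2-\theta')$. With $\Pi$ from (8), multiplication by $e^{j\psi}z^*(I\otimes\Pi)$ gives

$$e^{j\psi}\sigma\,x^*(N^*\otimes\Pi)x+\epsilon\sum_i z_i^*e^{j\psi}\Pi Z_i(\sigma)z_i=0 .$$

Diagonalizing $\Pi$ shows that $x^*(N^*\otimes\Pi)x\in\mathbb S(\theta')$. The first term thus has nonnegative real part, while the second has positive real part. This is a contradiction.

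*Step 2: each $j\omega_k$ is a zero of (9) of order exactly $d$.* Its order is that of

$$\prod_\kappa\det\big(\sigma\boldsymbol Z_\kappa(\sigma)^{-1}+\epsilon L_{\kappa\kappa}\otimes I_d\big)$$

at $\sigma=0$. The factors with $\kappa\ge2$ do not vanish there. Let $v>0$ satisfy $v'L_{11}=0$ and $v'\mathbf 1=1$. In a basis in which $L_{11}=\operatorname{diag}\{0,\hat L\}$ with $\hat L$ nonsingular, the first factor is

$$\sigma^d\Big(\det\Big(\sum_iv_iZ_i(0)^{-1}\Big)\det(\epsilon\hat L\otimes I_d)+O(\sigma)\Big).$$

By (8) with $\psi=0$, every $Z_i(0)^{-1}\Pi^{-1}$ is strictly accretive. Hence $\sum_iv_iZ_i(0)^{-1}$ is nonsingular.

*Step 3: the remaining modes are synchronous.* Each enlarged agent has a $d$-dimensional eigenspace at each point of $j\Omega$. By detectability, its output map sends this eigenspace bijectively onto $\mathbb C^d$. Given a vector in $\mathbb C^d$, put every enlarged agent in the eigenstate with that output, and set the states of $K$ to zero. All the differences in (4) vanish, so this is a closed-loop eigenvector.

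We obtain $d$ independent eigenvectors, which by Step 2 span the generalized eigenspace. Every solution is therefore a bounded synchronous solution plus an exponentially decaying one. ∎

### 4.2 A limit on every uniform protocol

The next lemma is proved in the Appendix. In its application, $\sigma$ is the displacement from a persistent mode and $\lambda$ is a Laplacian eigenvalue. For $w>0$, let

$$\mathcal D_w=\{(\sigma,\lambda):\operatorname{Re}\sigma>0,\ |\sigma|<w,\ |\arg\lambda|<\theta,\ 0<|\lambda|<w\}.$$

**Lemma 3.** *Let*

$$T(\sigma,\lambda)=\lambda\,\mathsf C(\sigma)\big(I_d+\lambda\mathsf A(\sigma)\big)^{-1}\mathsf B(\sigma)$$

*be $m\times m$, where $\mathsf A,\mathsf B,\mathsf C$ are complex rational matrices. Suppose that $\|T\|\le1$ on a dense subset of some $\mathcal D_w$. Suppose also that, for all $\lambda$ in a nonempty open set,*

$$\lim_{\sigma\to0}T(\sigma,\lambda)=R=\operatorname{diag}\{\rho_1,\dots,\rho_m\},\qquad0\le\rho_l<1 .$$

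*Then $\sum_l\operatorname{artanh}\rho_l\le d\,c(\theta)$.*

**Theorem 2.** *Let $q\ge1$, and fix $n$ with $\theta\le\pi/2-\pi/n$. Suppose that a uniform protocol with $r$ messages synchronizes every network of $n$ identical agents from $\mathcal P$ over every $n$-node graph in $\mathcal G(\theta)$. Then*

$$h(\mathcal M_k)\le(m+r)\,c(\theta),\qquad k=1,\dots,q .$$

*Proof.* Fix $k\ge1$ and $t\in(0,1)$. Write $\mathcal M_k$ as in (5), and put $s=j\omega_k+\sigma$. Let $P^\circ$ be the agent whose residues are the centres of the balls and whose stable part is zero. For $\|E\|\le1$, let $P^E\in\mathcal P$ be obtained by adding $XEY$ to its $k$th residue. Then

$$P^E(s)=P^\circ(s)+\frac{X\tilde EY}{\sigma},\qquad\tilde E=E+\frac{\sigma}{2j\omega_k+\sigma}X^{-1}\overline{XEY}\,Y^{-1}.$$

The real-linear map $E\mapsto\tilde E$ tends to the identity as $\sigma\to0$. Choose $w$ so that, for $0<|\sigma|<w$, every $\tilde E$ with $\|\tilde E\|\le t$ is attained and every $P^E(s)$ is finite and nonsingular.

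Partition $C$ into blocks according to (4). Decrease $w$ so that $I+\lambda C_{22}(\infty)$ is nonsingular for $|\lambda|<w$ and Lemma 1(c) applies in this range. Define

$$F(s,\lambda)=\lambda C_{11}-\lambda^2C_{12}(I+\lambda C_{22})^{-1}C_{21}.$$

Given a nonzero $\lambda\in\mathbb S(\theta)$ with $|\lambda|<w$, take a graph from Lemma 1(c) and an eigenvector $L\xi=\lambda\xi$. The vector $\xi$ is not a multiple of $\mathbf 1$.

Place the agent $P^E$, with input matrix $B$, at every node. Use the initial states $x_i(0)=\xi_iBu_0$ and zero protocol states. Complex initial states are allowed by linearity. Eliminating the messages gives

$$y_i=\xi_i\,(I+P^EF)^{-1}P^Eu_0 .$$

Synchronization therefore implies that

$$(I+P^EF)^{-1}P^E\ \text{ has no pole in }\operatorname{Re}s\ge0. \tag{10}$$

Consider the dense subset of $\mathcal D_w$ on which $C(s)$ is finite and $I+\lambda C_{22}(s)$ is nonsingular. Since $P^E(s)$ is nonsingular, (10) shows that $I+P^EF$ is nonsingular there. Put

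$$S=(I+P^\circ F)^{-1},\qquad T=\frac1\sigma YFSX=Y(\sigma P^\circ)^{-1}(I-S)X. \tag{11}$$

Then

$$\det(I+P^EF)=\det(I+P^\circ F)\det(I+\tilde ET).$$

Thus $I+\tilde ET$ is nonsingular for all $\|\tilde E\|\le t$, and so $\|tT\|\le1$ on this subset.

By (10), $SP^\circ$ is bounded near $\sigma=0$. Since $(P^\circ)^{-1}=O(\sigma)$, we get $S\to0$ and $T\to R$ as $\sigma\to0$.

Finally, let $\mathsf A=\operatorname{diag}\{P^\circ,I_r\}C$. The matrix $S$ is the leading $m\times m$ block of $(I_d+\lambda\mathsf A)^{-1}$, so $I-S$ is the leading block of $\lambda(I_d+\lambda\mathsf A)^{-1}\mathsf A$. Hence $tT$ has the form required in Lemma 3, and $\sum_l\operatorname{artanh}(t\rho_l)\le d\,c(\theta)$. Let $t\to1$. ∎

The bound depends on the number of signals that cross the graph. Adding controller states does not improve it.

## 5 Controller Design for Synchronization

### 5.1 Synchronization with a given number of messages

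**Design Problem 1.** Given $\mathcal P$, $\theta\in(0,\pi/2)$ and $r\ge0$, find a uniform protocol with $r$ messages that synchronizes every network of agents from $\mathcal P$ over every graph in $\mathcal G(\theta)$.

**Theorem 3.** *Design Problem 1 is solvable if*

$$h(\mathcal M_k)<(m+r)\,c(\theta)\quad\text{for }k=0,\dots,q .$$

*A solution of the form (6) then exists. The problem is unsolvable, even for $\delta=0$, if*

$$h(\mathcal M_k)>(m+r)\,c(\theta)\quad\text{for some }k\ge1 .$$

*Proof.* The last assertion follows from Theorem 2. For the first, fix a ball $\mathcal M$ in the form (5), with $h(\mathcal M)<d\,c(\theta)$. We construct a matrix $K$, real if the data are real, such that every $\operatorname{diag}\{M,I_r\}K$ with $M\in\mathcal M$ satisfies (7). Put

$$\Gamma=(I+R)(I-R)^{-1},\qquad Q=(\Gamma-I)^{1/2},\qquad g=(\det\Gamma)^{1/d},\qquad g_\theta=\frac{1+\cos\theta}{1-\cos\theta}.$$

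Since $g=e^{2h(\mathcal M)/d}$ and $g_\theta=e^{2c(\theta)}$, we have $1<g<g_\theta$.

*Step 1: divide the entropy into $d$ equal parts.* There is a real orthogonal $O$ such that the leading principal minors of $O'\operatorname{diag}\{\Gamma,I_r\}O$ are $g,g^2,\dots,g^d$. This is a form of the geometric mean decomposition [12].

To see it, note that $g$ lies between the extreme eigenvalues of $\operatorname{diag}\{\Gamma,I_r\}$. The quadratic form therefore takes the value $g$ at some real unit vector. Make this the first basis vector. The Schur complement is positive definite with determinant $g^{d-1}$, and we repeat the argument on it.

Define

$$V=\begin{bmatrix}v_1&\cdots&v_d\end{bmatrix}=\begin{bmatrix}Q&0\end{bmatrix}O,\qquad H_l=I+\sum_{i\le l}v_iv_i' .$$

Since $I+V'V=O'\operatorname{diag}\{\Gamma,I_r\}O$, we have $\det H_l=g^l$. Hence $v_l'H_{l-1}^{-1}v_l=g-1$, which gives

$$v_lv_l'\le(g-1)H_{l-1}. \tag{12}$$

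*Step 2: give each part its own scale.* For $\tau>1$, let

$$H(\mu)=I+\sum_{l=1}^d\frac{\mu}{\mu+\tau^l}\,v_lv_l' .$$

For $\mu\in\mathbb S(\pi/2+\theta)$ and $a>0$, we have $|\mu+a|^2\ge|\mu|^2+a^2-2a|\mu|\sin\theta$. Completing squares yields

$$|\mu+a|\ge\cos\theta\,\max\{|\mu|,a\},\qquad|\mu+a|^2\ge\cos\theta\,(a^2-|\mu|^2). \tag{13}$$

The second inequality gives

$$\operatorname{Re}\frac\mu{\mu+a}=\frac12-\frac{a^2-|\mu|^2}{2|\mu+a|^2}\ge-\frac1{g_\theta-1}. \tag{14}$$

Choose $l\in\{1,\dots,d\}$ so that $\tau^l$ is nearest to $|\mu|$ on a logarithmic scale, with $l=1$ for $\mu=0$. Then $\tau^i\le|\mu|/\sqrt\tau$ for $i<l$, and $|\mu|\le\tau^i/\sqrt\tau$ for $i>l$. By (13),

$$\Big\|H(\mu)-H_{l-1}-\frac\mu{\mu+\tau^l}v_lv_l'\Big\|\le\frac{\operatorname{tr}(\Gamma-I)}{\sqrt\tau\cos\theta}.$$

Together with (12), (14) and $H_{l-1}\ge I$, this gives

$$\operatorname{Re}H(\mu)\ge\Big(\frac{g_\theta-g}{g_\theta-1}-\frac{\operatorname{tr}(\Gamma-I)}{\sqrt\tau\cos\theta}\Big)I\quad\text{on }\mathbb S(\pi/2+\theta). \tag{15}$$

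Fix $\tau$ so that the right side is positive definite.

*Step 3: form the gain.* Let

$$W=O\operatorname{diag}\{\tau^{-1},\dots,\tau^{-d}\}O',\qquad K=\begin{bmatrix}\frac12Y^{-1}Q&0\\0&I_r\end{bmatrix}W\begin{bmatrix}QX^{-1}&0\\0&I_r\end{bmatrix}. \tag{16}$$

Take $M=X(R^{-1}+E)Y\in\mathcal M$. Since $\frac12Q(R^{-1}-I)Q=I$, the matrix $\operatorname{diag}\{M,I_r\}K$ is similar to

$$\operatorname{diag}\{I+\tfrac12Q(I+E)Q,\ I_r\}\,W .$$

The leading $m\times m$ block of $\mu W(I+\mu W)^{-1}$ is $Q^{-1}(H(\mu)-I)Q^{-1}$. Consequently,

$$\det\big(I+\mu\operatorname{diag}\{M,I_r\}K\big)=2^{-m}\det(I+\mu W)\det\big(H(\mu)+I+E(H(\mu)-I)\big).$$

For $\mu\in\mathbb S(\pi/2+\theta)$, inequality (15) gives $\|(H(\mu)-I)x\|<\|(H(\mu)+I)x\|$ for all $x\ne0$. As $W>0$, the right side is nonzero. No eigenvalue of $\operatorname{diag}\{M,I_r\}K$ therefore has the form $-1/\mu$ with $\mu$ in this sector. Both $M$ and $K$ are nonsingular, so (7) holds.

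Applying this construction to each ball gives $K_0,\dots,K_q$, with $K_0$ real. Lagrange interpolation in the variable $(1-s)/(1+s)$, as in [1, Algorithm 1], gives $K(s)\in\mathcal{RH}_\infty$ with $K(j\omega_k)=K_k$. Theorem 1 completes the proof. ∎

In particular, let $q\ge1$ and let every ball be $\|M-I\|\le\rho$. The supremum of the radii that can be tolerated is

$$\rho^\star=\tanh\Big(\Big(1+\frac rm\Big)\operatorname{artanh}(\cos\theta)\Big). \tag{17}$$

**Remark 1.** Applied to a whole ball, the phase condition (1) forces $\rho_1<\cos\theta$. Indeed, by varying the first diagonal entry of $E$, we can find $M_\pm\in\mathcal M$ and $x\ne0$ with $x^*M_+=z\,x^*M_-$ and $\arg z=2\arcsin\rho_1$. If $K$ aligns the ball within $\alpha$, then $z=x^*M_+Kx/x^*M_-Kx$ has argument at most $2\alpha$.

So (1) requires each term $\operatorname{artanh}\rho_l$ to be below $c(\theta)$. Theorem 3 with $r=0$ requires this only of their average. Channels with little diversity thus serve the same purpose as messages. For sets other than balls, neither condition contains the other, since (1) allows arbitrary ratios of gains.

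**Corollary 1.** *Let $n\ge3$. Replace $\mathcal G(\theta)$ in Design Problem 1 by all graphs with at most $n$ nodes, a spanning tree and indegrees at most one. Then Theorem 3 holds with $c(\theta)$ replaced by $\operatorname{artanh}\sin(\pi/n)$. If $q\ge1$, the least number of messages grows linearly in $n$, and no finite number serves all $n$.*

*Proof.* Take $\theta=\pi/2-\pi/n$. Sufficiency follows from Lemma 1(b) and Theorem 3. Necessity follows from Theorem 2. ∎

### 5.2 Synchronization of a finite collection of agents

Call a finite collection of agents *alignable* if there are matrices $K_0,\dots,K_q$, with $K_0$ real, that make every $M_{ki}K_k$ strictly accretive. This is the condition obtained in [1] for undirected graphs. After scaling, it reads

$$\operatorname{Re}(M_{ki}K_k)\ge\beta I,\qquad\|M_{ki}K_k\|\le1, \tag{18}$$

for some $\beta\in(0,1)$. A network may contain any number of copies of each agent.

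**Corollary 2.** *Let $0<\theta<\pi/2$. If a finite collection satisfies (18) and*

$$m+r\ge\frac{m\log(2/\beta)}{c(\theta)},$$

*then one uniform protocol with $r$ messages synchronizes all its networks over $\mathcal G(\theta)$. For $m=1$, a uniform protocol with this property exists for some finite $r$ if and only if the collection is alignable.*

*Proof.* From (18), $\|\beta M_{ki}K_k-I\|^2\le1-\beta^2$. The residues at each mode thus lie in a ball whose radii all equal $\sqrt{1-\beta^2}$. Its entropy is less than $m\log(2/\beta)$, so Theorem 3 applies.

Now let $m=1$ and suppose that alignment fails at $j\omega_k$. Then zero is in the convex hull of the $M_{ki}$, and hence of their reciprocals. Select agents and weights $v_i>0$ with $\sum_iv_i=1$ and $\sum_iv_i/M_{ki}=0$. The graph with Laplacian $L=I-\mathbf 1v'$ lies in $\mathcal G(\theta)$, because $\operatorname{diag}\{v\}L$ is positive semidefinite.

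With zero protocol states, $v'L=0$ gives $\sum_iv_iu_i=0$. For $x_i(0)=B_i$, it follows that

$$\sum_iv_i\,y_i(s)/P_i(s)=1 .$$

Under synchronization, $y_1$ has at most a simple pole at $j\omega_k$, and $y_i-y_1$ has none. With $\sigma=s-j\omega_k$, we have $1/P_i=O(\sigma)$ and $\sum_iv_i/P_i=O(\sigma^2)$. The left side then tends to zero as $\sigma\to0$, a contradiction. ∎

### 5.3 Consensus with dynamic relative variation

The restriction $k\ge1$ in Theorem 2 cannot be dropped. Scalar integrators with positive gains reach consensus without messages, however widely the gains are spread. The threshold returns when the variation may be dynamic.

**Theorem 4.** *Let $q=0$ and let $\mathcal M$ be a ball with real data. In Design Problem 1, replace $\mathcal P$ by the agents*

$$P_i(s)=\frac{M^\circ+XE_i(s)Y}{s},\qquad E_i\in\mathcal{RH}_\infty,\quad\|E_i\|_\infty\le1 .$$

*The problem is solvable if $h(\mathcal M)<(m+r)c(\theta)$ and unsolvable if $h(\mathcal M)>(m+r)c(\theta)$.*

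*Proof.* For sufficiency, use the constant gain (16). Then $Z_i(\sigma)\in\mathcal Z_0$ on the whole closed right half plane. The two uniform bounds in the proof of Theorem 1 hold, and that proof applies unchanged.

For necessity, define $F$, $S$ and $T$ as in the proof of Theorem 2, with $P^\circ=M^\circ/s$ and $\sigma=s$. Statement (10) holds for every admissible $E(s)$. For $E=0$, it shows that $T(\cdot,\lambda)$ is stable and tends to $R$ at zero. It is also proper.

For real $\omega\ne0$, every complex matrix of rank one and norm at most one equals $E(j\omega)$ for some admissible $E$. This is the usual construction in the converse of the small gain theorem [16]. The determinant identity following (11) now gives $\|T(j\omega,\lambda)\|\le1$ for all but finitely many $\omega$. The maximum principle extends this bound to the right half plane, and Lemma 3 applies. ∎

## 6 An Example

Take $m=1$, $q\ge1$, and agents whose residues satisfy $|M_{ki}-1|\le3/4$. Consider all graphs in Corollary 1 with at most six nodes, so that $\theta=\pi/3$. Then $h=\frac12\log7$ and $c(\theta)=\frac12\log3$. No uniform LTI protocol works without messages, but one message is enough.

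A suitable constant gain in (6) is

$$K=\frac1{800}\begin{bmatrix}503&297\\495&305\end{bmatrix}.$$

To verify (7), write $M=1+e$. Then

$$\det\big(I+\mu\operatorname{diag}\{M,1\}K\big)=(1+\mu)\Big(1+\frac\mu{100}\Big)\big(1+eT(\mu)\big),$$

where

$$T(\mu)=\frac58\,\frac\mu{\mu+1}+\frac38\,\frac\mu{\mu+100}.$$

On $\mathbb S(5\pi/6)$, each fraction $\zeta=\mu/(\mu+a)$ lies in one of the two discs of radius one centred at $\frac12\pm j\frac{\sqrt3}2$. On these discs, both $|\frac58\zeta|$ and $|\frac58+\frac38\zeta|$ are at most $\frac54$. Treating $|\mu|\le10$ and $|\mu|\ge10$ separately gives

$$|T(\mu)|\le\frac54+\frac5{72}<\frac43 .$$

The determinant is therefore nonzero for $|e|\le3/4$, as required.

For these graphs, (17) gives the following limits.

| Messages $r$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Radius $\rho^\star$ | $1/2$ | $4/5$ | $13/14$ | $40/41$ |
| Phase spread $\arcsin\rho^\star$ | $30^\circ$ | $53.1^\circ$ | $68.2^\circ$ | $77.3^\circ$ |

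## 7 Conclusions

For balls of residues at oscillatory modes, uniform LTI synchronization over graphs of essential phase at most $\theta$ has a sharp threshold. Every scalar signal that crosses the graph, whether an output or a message, accommodates $\log\cot(\theta/2)$ units of entropy. The same holds for consensus with dynamic relative variation.

Three cases remain open: equality in (2), real constant residues at zero frequency when $m\ge2$, and the exact number of messages for sets of residues that are not balls. For the last case, enclosing and inscribed balls give upper and lower bounds. The design also separates its time scales more widely as the threshold is approached, and it would be useful to know how much convergence speed must be lost there.

## Appendix A: The Technical Lemmas

We first prove an inequality in one variable.

**Lemma 4.** *Let $0<\theta<\pi/2$, and let $H(\mu)$ be a square complex rational matrix of McMillan degree $\nu$. Suppose that, for some $b>0$, we have $\|H\|\le b$ and $\operatorname{Re}H\ge I/b$ on a dense subset of $\mathbb S(\pi/2+\theta)$. Then*

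$$|\det H(\infty)|\le e^{2\nu c(\theta)}\,|\det H(0)| .$$

*Proof.* The bounds extend to the closed sector and to infinity. Take a minimal realization $H(\mu)=D+C(\mu I-A)^{-1}B$.

The sector is the union of the two half planes $\operatorname{Re}(e^{\mp j\theta}\mu)\ge0$. Lemma 2(b), applied to $z\mapsto H(e^{\pm j\theta}z)$, gives $\Pi_\pm>0$ with

$$\operatorname{Re}\big(\operatorname{diag}\{e^{\mp j\theta}\Pi_\pm,I\}\,\Sigma\big)>0,\qquad\Sigma=\begin{bmatrix}-A&-B\\C&D\end{bmatrix}. \tag{19}$$

Two positive definite matrices can be diagonalized by one congruence. After a change of state coordinates, we may therefore assume that both $\Pi_+$ and $\Pi_-$ are diagonal.

Let $\Sigma_l$ be obtained from $\Sigma$ by deleting the rows and columns of the states $l+1,\dots,\nu$. Because $\Pi_\pm$ are diagonal, both inequalities (19) pass to $\Sigma_l$. Let $H_l$ be the Schur complement of the state block of $\Sigma_l$. Scaling the state rows does not change it, so $H_l$ is strictly accretive. We have $H_0=H(\infty)$ and $H_\nu=H(0)$. It suffices to prove

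$$|\det H_{l-1}|\le e^{2c(\theta)}|\det H_l|,\qquad l=1,\dots,\nu. \tag{20}$$

Add $\mu\in\mathbb S(\pi/2+\theta)$ to the $l$th diagonal entry of $\Sigma_l$. At least one of the two inequalities (19) is preserved. The state block thus remains nonsingular, and its Schur complement remains strictly accretive. Eliminating the first $l-1$ states and then the $l$th shows that this complement is

$$H_{l-1}+\frac{uv^*}{\mu+\varpi},$$

where the vectors $u,v$ and the scalar $\varpi$ do not depend on $\mu$, and $\mu+\varpi\ne0$ on the sector. Its determinant is $f(\mu)\det H_{l-1}$, with

$$f(\mu)=1+\frac a{\mu+\varpi},\qquad a=v^*H_{l-1}^{-1}u .$$

If $a=0$, then (20) is immediate. Otherwise, $f$ maps the sector into

$$\{1+a\zeta:\ \zeta\in\mathbb C,\ \operatorname{Re}(H_{l-1}+\zeta uv^*)>0\}.$$

This set is open and convex. It excludes zero because strictly accretive matrices are nonsingular. It is therefore disjoint from some closed half plane whose boundary passes through zero.

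The preimage of that half plane, including infinity, under the Möbius map $f$ is a closed disc on the Riemann sphere. It contains $-\varpi$ and $-\varpi-a$, and it does not meet $\mathbb S(\pi/2+\theta)$. Its finite part lies in the sector of half-angle $\pi/2-\theta$ about the negative real axis. It must then be an ordinary disc whose radius is at most $\cos\theta$ times the modulus of its centre. Hence

$$\frac{|\det H_{l-1}|}{|\det H_l|}=\frac1{|f(0)|}=\frac{|\varpi|}{|\varpi+a|}\le\frac{1+\cos\theta}{1-\cos\theta}=e^{2c(\theta)} .$$

This proves (20). ∎

**Proof of Lemma 3.** Fix $t\in(0,1)$ and put $H=(I+tT)(I-tT)^{-1}$. Then

$$H=I+2t\lambda\,\mathsf C\big(I+\lambda(\mathsf A-t\mathsf B\mathsf C)\big)^{-1}\mathsf B .$$

By the Schur determinant formula, every minor of $H$ becomes a polynomial in $\lambda$ after multiplication by $\det(I+\lambda(\mathsf A-t\mathsf B\mathsf C))$. Clearing denominators in $\sigma$, we can write all the minors as $f/\chi$, with polynomials $f(\sigma,\lambda)$ and one polynomial $\chi(\sigma,\lambda)$ satisfying

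$$\deg_\lambda\chi\le d,\qquad\chi(\cdot,0)\not\equiv0 .$$

With $b=(1+t)/(1-t)$, the hypothesis and continuity give

$$\|H\|\le b,\qquad\operatorname{Re}H\ge I/b \tag{21}$$

at all points of $\mathcal D_w$ where $\chi\ne0$.

*Step 1: limits at each scale.* For $\gamma>0$, give $\sigma^i\lambda^l$ the weight $i+\gamma l$. For a nonzero polynomial $f$, let $\operatorname{ord}_\gamma f$ be its least weight and $\operatorname{in}_\gamma f$ the sum of its terms of that weight.

Substitute $(\varepsilon\sigma,\varepsilon^\gamma\lambda)$ for $(\sigma,\lambda)$ and let $\varepsilon\downarrow0$. The boundedness in (21) forces $\operatorname{ord}_\gamma f\ge\operatorname{ord}_\gamma\chi$ for each nonzero numerator $f$. Thus

$$H^\gamma(\sigma,\lambda)=\lim_{\varepsilon\downarrow0}H(\varepsilon\sigma,\varepsilon^\gamma\lambda)$$

exists wherever $\operatorname{in}_\gamma\chi\ne0$. Each of its minors equals $\operatorname{in}_\gamma f/\operatorname{in}_\gamma\chi$ if the two orders agree, and zero otherwise. The limit satisfies (21), where defined, on the whole cone $\operatorname{Re}\sigma>0$, $|\arg\lambda|<\theta$.

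Call $\gamma$ *critical* if $\operatorname{in}_\gamma\chi$ or some $\operatorname{in}_\gamma f$ is not a monomial. There are finitely many critical values $\gamma_1>\dots>\gamma_J$, and they are rational.

*Step 2: between critical values.* On each complementary open interval, all the initial forms are fixed monomials. Each difference $\operatorname{ord}_\gamma f-\operatorname{ord}_\gamma\chi$ is affine and nonnegative there. Either it is positive throughout, or it vanishes identically and the two monomials are proportional.

So $H^\gamma$ is one constant matrix on each interval. Denote these matrices by $H^{(0)},\dots,H^{(J)}$, in order of decreasing $\gamma$.

For large $\gamma$, the initial monomial is found by minimizing the power of $\lambda$ first. Since $H(\sigma,0)=I$, we get $H^{(0)}=I$.

For small $\gamma$, the power of $\sigma$ is minimized first. By hypothesis, each entry $f/\chi$ of $H$ tends to a constant as $\sigma\to0$, for $\lambda$ in an open set. If this constant is zero, then $f$ has higher order in $\sigma$ than $\chi$. Otherwise the lowest terms in $\sigma$ of $f$ and $\chi$ have this constant as their ratio. Hence

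$$H^{(J)}=(I+tR)(I-tR)^{-1}.$$

*Step 3: at a critical value.* Write $\gamma_i=a_1/a_2$ with coprime positive integers $a_1,a_2$. Two monomials of equal weight differ by a power of

$$\mu=\lambda^{a_2}/\sigma^{a_1}.$$

Hence $H^{\gamma_i}=\hat H(\mu)$ for a rational matrix $\hat H$. On the cone, $\mu$ takes every nonzero value with $|\arg\mu|<\pi/2+\theta$. Thus $\hat H$ satisfies the hypothesis of Lemma 4. In particular, it has no pole at zero or infinity.

Let $d_i$ be the difference between the largest and smallest powers of $\lambda$ in $\operatorname{in}_{\gamma_i}\chi$. This initial form is a monomial times a polynomial $\hat\chi(\mu)$, with $\hat\chi(0)\ne0$ and $\deg\hat\chi=d_i/a_2\le d_i$. The polynomial $\hat\chi$ is a common denominator of all the minors of $\hat H$. The McMillan degree of $\hat H$ is therefore at most $d_i$.

For $\gamma$ slightly above $\gamma_i$, the initial monomial of each polynomial is the term of its $\gamma_i$-initial form with the smallest power of $\lambda$. For $\gamma$ slightly below $\gamma_i$, it is the term with the largest power. These terms dominate as $\mu\to0$ and $\mu\to\infty$, respectively. Hence $\hat H(0)=H^{(i-1)}$ and $\hat H(\infty)=H^{(i)}$. Lemma 4 gives

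$$|\det H^{(i)}|\le e^{2d_ic(\theta)}\,|\det H^{(i-1)}|. \tag{22}$$

*Step 4: adding the degrees.* As $\gamma$ decreases through $\gamma_i$, the power of $\lambda$ in the initial monomial of $\chi$ increases by $d_i$. Therefore $\sum_id_i\le d$. Multiplying the inequalities (22) gives

$$\prod_{l=1}^m\frac{1+t\rho_l}{1-t\rho_l}\le e^{2d\,c(\theta)}.$$

Take logarithms and let $t\to1$. ∎
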